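# The Update Criterion in a Reduced BFGS Method with Piecewise Line-Search: Necessity, and the Threshold for r-Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reduced quasi-Newton method for equality constrained optimization linearizes the constraints once per iteration, the restoration step pollutes its secant pairs. Superlinear convergence is usually obtained with an update criterion that makes the relative pollution summable. We determine how much of this precaution is needed in the reduced BFGS method with piecewise Wolfe line-search. Without any criterion, and from any positive definite matrix, the iterates accumulate at a stationary point, provided that they stay in a compact set near the feasible manifold and that the reduced gradient is strongly monotone along the constraint manifolds. However, with two degrees of freedom, convergence to a regular solution of a smooth problem can be slower than any prescribed sequence, for every implementation of the search that respects a given bound on its scaling factors. Finally, we study criteria that skip the update, essentially, when the reduced gradient is smaller than $\mu\|c\|^\kappa$, where $c$ is the constraint value and $\kappa\ge2/3$. If $\kappa\le1$, convergence to a regular solution is r-superlinear for every $\mu>0$. If $\kappa>1$, this fails for some admissible step-sizes on a cubic problem in three variables.

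**Key words:** BFGS formula, equality constraints, piecewise line-search, reduced Hessian, slow convergence, superlinear convergence, update criterion.

## 1 Introduction

Let $\Omega$ be an open subset of $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, with $m<n$. We are concerned with the problem

$$\min f(y)\quad\text{subject to}\quad c(y)=0,\quad y\in\Omega. \tag{1.1}$$

The Jacobian $A(y)$ of $c$ has full row rank on $\Omega$. We choose a right inverse $A^-(y)$ and a basis $Z^-(y)$ of its null space. The *reduced gradient* is $g(y)=Z^-(y)^\top\nabla f(y)$. If $L_*$ is the Hessian of the Lagrangian at a solution $x_*$, the *reduced Hessian* is $B_*=Z_*^{-\top}L_*Z_*^-$.

A reduced BFGS method approximates $B_*$ by a matrix $B_k$ of order $n-m$. Its step has a tangent part $Z^-(y_k)\delta_k$ and a restoration part close to $-A^-(y_k)c(y_k)$. If the constraints are linearized only at the iterates, the natural vector to pair with $\delta_k$ is

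$$\gamma_k=g(y_{k+1})-g(y_k)\approx B_*\delta_k-Z_*^{-\top}L_*A_*^-\,c(y_k). \tag{1.2}$$

The last term carries no information on $B_*$, and it can be much larger than the first.

There are two classical remedies. Coleman and Conn [5] and Byrd and Nocedal [3] remove this term by a second linearization. Nocedal and Overton [11] and Gilbert [8] use an *update criterion*, which leaves $B_k$ unchanged unless the term is negligible.

A separate difficulty is to ensure that $\gamma_k^\top\delta_k>0$. Gilbert [10] solved it with a *piecewise line-search* (PLS), which realizes a reduced form of the Wolfe conditions. In [9], he combined the PLS with an update criterion. He proved that if the iterates converge to a regular solution, then an associated sequence converges q-superlinearly, with eventually one linearization per iteration.

The PLS makes an update possible at every iteration, as the Wolfe search does in unconstrained optimization. One may therefore ask whether the criterion in [9] is needed by the method or only by the proof, and how weak it may be. We obtain three answers.

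1. **Convergence needs no criterion** (Theorem 3.2). This holds for any initial matrix, under a convexity assumption, when the iterates stay in a compact level set and in a tube around the feasible manifold. These hypotheses are satisfied near any regular solution.

2. **Any guarantee on the speed needs one** (Theorem 5.1). Given a sequence tending to zero, there is a $C^\infty$ problem with a regular solution on which the method without criterion converges more slowly. This happens with $B_1=B_*$, for any Wolfe constants, and for every implementation of the PLS with a given bound on its scaling factors. The example has $n-m=2$. When $n-m=1$, no criterion is needed (Proposition 4.8).

3. **The critical exponent is one** (Corollary 5.3). Suppose that, apart from a safeguard stated in (2.3), the update is skipped when
$$\big(g(y_k)^\top B_k^{-1}g(y_k)\big)^{1/2}\le\mu\,\|c(y_k)\|^\kappa ,$$
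where $\mu>0$ and $\kappa\ge2/3$. Then r-superlinear convergence to regular solutions is guaranteed, over all problems and admissible searches, if and only if $\kappa\le1$. The constant $\mu$ may even be replaced by $1/\log(1/\|c(y_k)\|)$. In that case the relative errors in the accepted pairs, and the matrices themselves, can be unbounded.

Let us compare these statements with earlier work. Powell [13] proved r-superlinear convergence of a full-space method, assuming unit steps and bounds on the matrices. The superlinear results in [8, 9, 11] rest on the summability of the relative errors in (1.2). Biegler, Nocedal, and Schmid [1] combine a criterion with an estimate of the last term of (1.2). Xie and Byrd [17] relax the Nocedal–Overton criterion and obtain global and r-linear convergence. We know of no earlier proof that a criterion is necessary for a method with a Wolfe search. Nor do we know a convergence result for the method without criterion that makes no assumption on its matrices.

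The recent complexity analysis [18] concerns linear constraints and feasible iterates, for which the last term of (1.2) vanishes. The negative results on the BFGS method in [6, 7, 19] rely on nonconvexity or nonsmoothness. Our examples take place close to a regular solution of a smooth problem.

Section 3 adapts the trace and determinant argument of Powell [12]. In Section 4, we replace the potential $\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [2] by one that grows only logarithmically with $B$. Up to constants, it is the S-divergence [16] between $B$ and $B_*$. Logarithmic potentials, and gradient norms adapted to the current matrix, were used for unconstrained problems by Rodomanov and Nesterov [15]. Our second example exploits the slow correction of large eigenvalues described by Powell [14]. There it is a transient effect of the initial matrix, whereas here the constraint recreates it infinitely often.

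Section 2 states the algorithm. Sections 3 and 4 contain the positive results, and Section 5 the examples.

## 2 The algorithm

### 2.1 Notation and standing assumptions

All norms are Euclidean. The multiplier estimate and the merit function are

$$\lambda(y)=-A^-(y)^\top\nabla f(y),\qquad \Theta(y)=f(y)+\sigma\|c(y)\|.$$

A point is *stationary* if $g$ and $c$ vanish there. The letter $C$ denotes a positive constant whose value may change from line to line. The following assumptions are in force throughout.

**Assumptions 2.1.**

(i) *The functions $f$ and $c$ are $C^1$ on $\mathbb R^n$, $\nabla f$ is locally Lipschitz, and $A$ is Lipschitz.*

(ii) *The set $\Omega$ is bounded, $Z^-$ and $A^-$ are Lipschitz on $\Omega$, and the square matrix $(Z^-\;A^-)$ has a bounded inverse on $\Omega$.*

(iii) *For some $\bar\sigma>0$, we have $\sigma\ge\|\lambda(y)\|+\bar\sigma$ on $\Omega$.*

### 2.2 Statement of the algorithm

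We are given constants $\omega_1\in(0,\frac12)$, $\omega_2\in(0,1)$, $\beta\in(0,1)$, and $\tau_{\min}\in(0,1]$, and a function $\varphi:[0,\infty)\to[0,\infty)$. The initial data are $y_1\in\Omega$ and a symmetric positive definite matrix $B_1$.

Within an iteration we drop the index $k$ and write $+$ for $k+1$. The search visits points $y=y^0,y^1,\dots$. We put $g^i=g(y^i)$, $c^i=c(y^i)$, $g=g^0$, and $c=c^0$.

**One iteration.**

1. Set $p=-B^{-1}g$, $\nu=-g^\top p$, $t=Z^-(y)p$, and $\tau^0=1$. The direction at $y^i$ is $d^i=\tau^iZ^-(y^i)p-A^-(y^i)c^i$. A piece from $y^i$ to $y^{i+1}$, with step-size $h^i\in(0,1]$, must satisfy the *descent condition*
$$y^{i+1}\in\Omega,\qquad \Theta(y^{i+1})\le\Theta(y^i)+\omega_1h^i\,\Theta'(y^i;d^i). \tag{2.1}$$

2. The first piece ends at
$$y^1=y+h^0d^0-(h^0)^2A^-(y)\big(c(y+t)-c\big). \tag{2.2}$$
Try $h^0=1$ first, and reduce $h^0$ until (2.1) holds. Each trial value is at least $\beta$ times the preceding one.

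3. *Update criterion.* If
$$\|p\|\le\|c\|^{2/3}\qquad\text{and}\qquad \nu^{1/2}\le\varphi(\|c\|), \tag{2.3}$$
set $y_+=y^1$ and $B_+=B$, and end the iteration.

4. *PLS.* For $i=1,2,\dots$, stop with $y_+=y^i$ as soon as the *curvature condition*
$$g^{i\top}p\ge\omega_2\,g^\top p \tag{2.4}$$
holds. Otherwise choose $\tau^i\ge\tau_{\min}$ and $h^i$ so that $y^{i+1}=y^i+h^id^i$ satisfies (2.1).

5. With $\alpha=\sum_ih^i\tau^i$, $\delta=\alpha p$, and $\gamma=g_+-g$, set
$$B_+=B-\frac{B\delta\delta^\top B}{\delta^\top B\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}. \tag{2.5}$$

Apart from Step 3, this is the algorithm of [9], built on the local method of [4], in the version where every piece decreases $\Theta$. We keep $\sigma$ fixed, since the rule of [9] eventually does so on a convergent run. Our positive results do not need the upper bound on $\tau^i$ imposed in [9], and our examples respect such a bound.

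For $\varphi\equiv0$, the update is skipped only when $p=0$, in which case there is no pair to use. We call this the *method without criterion*. The first inequality in (2.3) ensures that a long tangent step always leads to an update.

A *run* is an infinite sequence of iterations in which every search terminates and no $y_k$ is stationary. Conditions for the termination of the PLS are given in [10]. A run *converges* to $x_*$ if $\max_i\|y_k^i-x_*\|\to0$, as in [9].

We denote by $\mathcal K$ the set of iterations with an update. An iteration is *transversal* if $\|p\|\le\|c\|^{2/3}$, and *tangential* otherwise. It is *ideal* if it has a single piece and $h^0=1$. An ideal iteration costs one linearization.

### 2.3 Elementary properties

We define $\alpha,\delta,\gamma$ as in Step 5 for all iterations, and set

$$v^i=h^i\tau^ip,\qquad \rho=\sum_ih^i\|c^i\|,\qquad q=\frac{p^\top Bp}{\|p\|^2}=\frac{\nu}{\|p\|^2}\quad(p\ne0).$$

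Thus $\sum_i\|v^i\|=\|\delta\|$ and $q\|p\|\le\|g\|$. We have

$$\Theta'(y^i;d^i)=\tau^ig^{i\top}p+\lambda(y^i)^\top c^i-\sigma\|c^i\|.$$

Since (2.4) fails at the intermediate points, adding the inequalities (2.1) gives

$$\Theta(y)-\Theta(y_+)\ge\omega_1(\omega_2\alpha\nu+\bar\sigma\rho). \tag{2.6}$$

Next, $c(y+t)-c=O(\|p\|^2)$, and the $v^i$ are bounded by Assumption 2.1(ii). Therefore every piece satisfies

$$y^{i+1}-y^i=Z^-(y^i)v^i+A^-(y^i)w^i,\qquad w^i=-h^ic^i+O(\|v^i\|^2), \tag{2.7}$$

$$c^{i+1}=(1-h^i)c^i+O\big(\|v^i\|^2+(h^i\|c^i\|)^2\big). \tag{2.8}$$

The constants here depend only on the problem.

Finally, for $k\in\mathcal K$, the curvature condition gives

$$\gamma^\top\delta\ge(1-\omega_2)\alpha\nu>0. \tag{2.9}$$

Hence $B_+$ is positive definite. With $a=\delta^\top B\delta/\gamma^\top\delta$, the usual identities for (2.5) read

$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{\|g\|^2}{\nu}+\frac{\|\gamma\|^2}{\gamma^\top\delta},\qquad \det B_+=\frac{\det B}{a}. \tag{2.10}$$

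## 3 Convergence without update criterion

### 3.1 Hypotheses and result

Some convexity is needed even without constraints [6]. We use the following form.

**Assumption 3.1.** *There are $\mu_0,\mu_1>0$ such that, whenever $y,y'\in\Omega$ and $y'-y=Z^-(y)v+A^-(y)w$,*

$$\big(g(y')-g(y)\big)^\top v\ge\mu_0\|v\|^2-\mu_1\|v\|\,\|c(y')-c(y)\|.$$

For instance, let $y=(u,z)$ consist of a control and a state, and let $Z^-$ and $A^-$ be obtained by eliminating $z$. If $f(y)=F(u,c(y))$, then $g=\nabla_uF$ and $v=u'-u$. The assumption holds when $\nabla F$ is Lipschitz and $F$ is uniformly strongly convex in $u$.

**Theorem 3.2.** *Under Assumption 3.1, there is $\chi>0$, depending only on the problem, with the following property. Let $\varphi$ and $B_1$ be arbitrary. Suppose that $\mathcal L=\{y\in\Omega:\Theta(y)\le\Theta(y_1)\}$ is compact. Then every run with $\|c(y_k^i)\|\le\chi$ for all $k,i$ satisfies*

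$$\liminf_{k\to\infty}\big(\|g_k\|+\|c_k\|\big)=0.$$

*If $\mathcal L$ contains only one stationary point, the run converges to it.*

Since $\sigma\|c(y_k^i)\|\le\Theta(y_1)-\inf_\Omega f$, the bound on the constraints holds if $\|c(y_1)\|<\chi$ and $\sigma$ is large. The starting point need not be close to the solution.

### 3.2 Proof of the result

Consider a run as in the theorem. By (2.6), both $\sum\alpha_k\nu_k$ and $\sum\rho_k$ are finite.

**Lemma 3.3.** *Along any subsequence on which $p_k$ is bounded, $\nu_k+\|c_k\|\to0$.*

**Proof.** Since $\mathcal L$ is compact, there is $\bar h>0$ such that the point (2.2) is in $\Omega$ for $h^0\le\bar h$. The value of $\Theta$ there is at most $\Theta(y)+h^0\Theta'(y;d^0)+C(h^0)^2$. The accepted step-size is therefore at least $C^{-1}\min(1,|\Theta'(y;d^0)|)$. As $h^0|\Theta'(y;d^0)|\to0$, we get $\nu+\bar\sigma\|c\|\le|\Theta'(y;d^0)|\to0$. □

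The next lemma shows that the curvature condition limits the harm done by a polluted pair.

**Lemma 3.4.** *For a suitable $\chi$, every $k\in\mathcal K$ satisfies one of the following:*

(a) $\|\gamma\|^2+\|\delta\|^2\le C\gamma^\top\delta$;

(b) $\|p\|\le C$ *and* $\|\gamma\|^2/\gamma^\top\delta\le C\rho\,\operatorname{tr}B/\|g\|^2$.

**Proof.** By (2.8), $\|c^{i+1}-c^i\|\le C_0(h^i\|c^i\|+\|v^i\|^2)$, where $C_0$ depends only on the problem. This norm is also at most $2\chi$. Hence

$$\|c^{i+1}-c^i\|\le C_0h^i\|c^i\|+(2\chi C_0)^{1/2}\|v^i\|.$$

Take $\chi=\mu_0^2/(8C_0\mu_1^2)$. Apply Assumption 3.1 to each piece, divide by $\|v^i\|$, and add. Using also the Lipschitz continuity of $g$, we obtain

$$\frac{\gamma^\top\delta}{\|\delta\|}\ge\frac{\mu_0}2\|\delta\|-\mu_1C_0\rho,\qquad \|\gamma\|\le C(\|\delta\|+\rho).$$

If $4\mu_1C_0\rho\le\mu_0\|\delta\|$, this gives (a).

Otherwise $\|\delta\|+\|\gamma\|\le C\rho$. Since $\rho\le\chi\alpha/\tau_{\min}$, we deduce that $\|p\|\le C$ and $\|\gamma\|^2\le C\rho\alpha$. Now (b) follows from (2.9) and $\nu\ge\|g\|^2/\operatorname{tr}B$. □

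**Proof of Theorem 3.2.** Suppose that $\|g_k\|+\|c_k\|\ge2\varepsilon>0$ for all $k$. If $\mathcal K$ were finite, $B_k$ would eventually be constant, and Lemma 3.3 would give a contradiction. So $\mathcal K$ is infinite. We keep only its iterations and renumber them.

By Lemma 3.3, $\|g_k\|\ge\varepsilon$ for all large $k$ in case (b). Thus $\|\gamma_k\|^2/\gamma_k^\top\delta_k\le C+C\rho_k\operatorname{tr}B_k$. Since $\sum\rho_k<\infty$, the trace identity yields successively

$$\operatorname{tr}B_k\le Ck,\qquad \sum_{j\le k}\frac{\|g_j\|^2}{\nu_j}\le Ck. \tag{3.1}$$

The determinant identity then gives $\liminf(a_1\cdots a_k)^{1/k}\ge1$.

On the iterations with $\|g_k\|\ge\varepsilon$, inequality (2.9) shows that

$$a_k\le C\alpha_k\le C(\alpha_k\nu_k)\frac{\|g_k\|^2}{\nu_k}=o\Big(\frac{\|g_k\|^2}{\nu_k}\Big).$$

On the other iterations $\|c_k\|\ge\varepsilon$, so $\|p_k\|\to\infty$ by Lemma 3.3. Case (a) eventually holds there, and $a_k\le Cq_k\le C\|g_k\|/\|p_k\|\to0$. By (3.1), we conclude that $(a_1+\dots+a_k)/k\to0$. This contradicts the inequality between the arithmetic and geometric means.

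For the last claim, let $x_*$ be the only stationary point in $\mathcal L$. It is the only minimizer of $\Theta$ on $\mathcal L$, because $d^0$ is a descent direction at any other point. A subsequence tends to $x_*$, so $\Theta(y_k)$ decreases to $\Theta(x_*)$. Since $\Theta(y_k^i)\le\Theta(y_k)$, compactness gives the convergence of the run. □

## 4 The r-superlinear convergence

### 4.1 Hypotheses and result

**Definition 4.1.** A stationary point $x_*\in\Omega$ is a *regular solution* if $f$ and $c$ are $C^2$ near $x_*$ and $B_*$ is positive definite.

**Theorem 4.2.** *Let $x_*$ be a regular solution, and let $\varphi(s)=O(s^{2/3})$ as $s\to0$. For every $\zeta\in(0,1)$ there is $\kappa>1$ with the following property. If a run converges to $x_*$ and*

$$\nu_k^{1/2}\ge\|c_k\|^\kappa\quad\text{for all large transversal }k\in\mathcal K, \tag{4.1}$$

*then $\limsup\|y_k-x_*\|^{1/k}\le\zeta$.*

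*In particular, if also $\varphi(s)\ge s^{1+o(1)}$, every run that converges to $x_*$ does so r-superlinearly.*

The first statement applies to the method without criterion as well. That method can lose r-superlinear convergence only if $\nu_k^{1/2}<\|c_k\|^\kappa$ infinitely often, for some $\kappa>1$.

In the proofs we assume that $B_*=I$. This is achieved by replacing $Z^-$ with $Z^-B_*^{-1/2}$ and transforming $B_k$ accordingly. We keep the original norm of $p$ in (2.3), so that the iterates do not change. Transversal iterations then satisfy $\|p\|\le C\|c\|^{2/3}$, and tangential ones satisfy $\|c\|\le C\|c\|^{1/3}\|p\|=o(\|p\|)$.

All estimates below are for large $k$, uniformly over the pieces. Up to the end of the proof of Theorem 4.2, the constants $C$ do not depend on the run.

### 4.2 Estimates along the search path

Let $\ell=f+\lambda(x_*)^\top c$. Since $g=Z^{-\top}\nabla\ell$ and $\nabla\ell(x_*)=0$, we have

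$$g(y')-g(y)=Z_*^{-\top}L_*(y'-y)+o(\|y'-y\|)\qquad(y,y'\to x_*). \tag{4.2}$$

It follows that $y-x_*=Z_*^-g+o(\|g\|)+O(\|c\|)$, and that $\ell(y)-\ell(x_*)=\frac12\|g\|^2+o(\|g\|^2+\|c\|)$. Moreover $\bar\sigma\|c\|\le\Theta-\ell\le2\sigma\|c\|$. Hence, near $x_*$,

$$\|y-x_*\|\le C(\|g\|+\|c\|),\qquad C^{-1}\le\frac{\Theta(y)-\Theta(x_*)}{\|g\|^2+\|c\|}\le C. \tag{4.3}$$

These estimates also show that all the hypotheses of Theorem 3.2 hold when $\Omega$ is a small ball around $x_*$ and $y_1$ is close enough to $x_*$. The method is thus locally convergent for every $\varphi$ and every $B_1$.

For a piece, (2.7) and (4.2) give

$$g^{i+1}-g^i=v^i+o(\|v^i\|)+O(h^i\|c^i\|), \tag{4.4}$$

$$\ell(y^{i+1})-\ell(y^i)=g^{i\top}v^i+\tfrac12\|v^i\|^2+o(\|v^i\|^2+h^i\|c^i\|). \tag{4.5}$$

The first lemma adds up these relations. The number of pieces plays no role.

**Lemma 4.3.** *Let $j\in\{0,1\}$ and $\delta^j=\sum_{i\ge j}v^i$. Then:*

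(a) $\|c_+\|\le\|c^j\|+C\|\delta^j\|^2$;

(b) $\gamma=\delta+o(\|\delta\|)+O(\min(1,\alpha)\|c\|)$;

(c) $\|\delta^j\|\le C\big(|g^{j\top}p|/\|p\|+\|c^j\|^{1/2}\big)$, *if $p\ne0$.*

**Proof.** By (2.8), $\|c^{i+1}\|\le(1-h^i/2)\|c^i\|+C\|v^i\|^2$. With sums over $j\le i<l$, we get

$$\|c^l\|+\tfrac12\sum h^i\|c^i\|\le\|c^j\|+C\sum\|v^i\|^2. \tag{4.6}$$

This proves (a). Since $\max_i\|v^i\|\to0$, the last sum is also $o(\|\delta^j\|)$. Hence (4.4) gives

$$g^l=g^j+\sum_{j\le i<l}v^i+o(\|\delta^j\|)+O(\|c^j\|). \tag{4.7}$$

In particular $\delta\to0$, and (b) holds when $\alpha\ge1$. When $\alpha<1$, add up (4.4) and use $\rho\le(\alpha/\tau_{\min})\max_i\|c^i\|$ together with (4.6).

Finally, insert (4.7) into (4.5) and add. The result is

$$\ell(y_+)-\ell(y^j)=g^{j\top}\delta^j+\tfrac12\|\delta^j\|^2+o(\|\delta^j\|^2+\|c^j\|).$$

The left side is at most $2\sigma\|c^j\|$, because $\Theta(y_+)\le\Theta(y^j)$. This implies (c). □

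Let $\hat y$ be the point (2.2) for $h^0=1$. The next lemma is a variant of [9, Propositions 3.16–3.18].

**Lemma 4.4.** *There is $\varepsilon_0>0$ such that, on the iterations that are transversal or satisfy $|q-1|\le\varepsilon_0$, we eventually have $h^0=1$ and*

$$g(\hat y)=g+p+o(\|p\|)+O(\|c\|),\qquad \|c(\hat y)\|\le C(\|p\|+\|c\|)(\|p\|^2+\|c\|). \tag{4.8}$$

*The tangential iterations with $|q-1|\le\varepsilon_0$ are eventually ideal.*

**Proof.** On these iterations $p\to0$, so (4.4) and (4.5) apply to the trial point. This gives the first estimate. For the second, write $c(\hat y)=(A(y)-\bar A)A^-(y)c(y+t)$, where $\bar A$ is the mean of $A$ on the segment $[y+t,\hat y]$.

From (4.5), (4.8), and $\lambda(y)\to\lambda(x_*)$, we obtain

$$\Theta(\hat y)-\Theta(y)-\omega_1\Theta'(y;d^0)\le\tfrac12\|p\|^2-(1-\omega_1)(\nu+\bar\sigma\|c\|)+o(\|p\|^2+\|c\|).$$

The right side is eventually negative if $\|p\|^2=o(\|c\|)$, or if $q$ is close to $1$. On a tangential iteration, $g(\hat y)^\top p=(1-q+o(1))\|p\|^2$. So (2.4) also holds when $q$ is close to $1$. □

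### 4.3 A potential function

We measure the matrix and the iterate by

$$\Psi=\log\frac{\det(I+B)^2}{\det B},\qquad M=g^\top Ng+\|c\|,\qquad\text{where } N=(I+B)^{-1}.$$

Note that $N\preceq I$ and $N\preceq B^{-1}$. Also $1+\|B\|\le e^\Psi$, so that

$$\|g\|^2+\|c\|\le e^\Psi M. \tag{4.9}$$

For $p\neq0$, define

$$\pi=\frac{p^\top BNp}{\|p\|^2},\qquad E=\frac q{4\pi^2}.$$

Jensen's inequality gives $\pi\le q/(1+q)$. Consequently

$$E\ge\frac{(1+q)^2}{4q}\ge1,\qquad 1+q\le4E,\qquad \frac q\pi\le4E. \tag{4.10}$$

In particular, $E\to1$ forces $q\to1$ and $\pi\to\frac12$. By diagonalizing $B$, we also find

$$g^\top Ng=(q-\pi)\|p\|^2\ge\frac{q^2\|p\|^2}{1+q},\qquad (g+p)^\top N(g+p)=(1+q-4\pi)\|p\|^2. \tag{4.11}$$

**Lemma 4.5.** *For any update (2.5) with $\gamma^\top\delta>0$,*

$$N_+\preceq4E\,N,\qquad e^{\Psi_+-\Psi}\le\frac1{4E}\,\frac{\|\delta\|^2}{\gamma^\top\delta}\Big(1+\frac{\|\gamma\|^2}{\gamma^\top\delta}\Big)^2.$$

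**Proof.** Let $w=B\delta/(\delta^\top B\delta)^{1/2}$ and $S=I+B-ww^\top$. Since $w^\top Nw=1-\pi/q$, we have

$$S\succeq\frac\pi q(I+B),\qquad \det S=\frac\pi q\det(I+B).$$

The first claim follows from $I+B_+\succeq S$ and (4.10). Since $S\succeq I$, adding $\gamma\gamma^\top/\gamma^\top\delta$ to $S$ multiplies its determinant by at most $1+\|\gamma\|^2/\gamma^\top\delta$. The second claim now follows from $\det B/\det B_+=q\|\delta\|^2/\gamma^\top\delta$. □

The next lemma is the core of the proof. A tangential iteration either reduces $M$ by a large factor or reduces $\Psi$. A transversal iteration may increase $\Psi$, but its bound on $M_+/M$ contains a positive power of $\|c\|$.

**Lemma 4.6.**

(a) *On tangential iterations,*
$$\Psi_+\le\Psi-\log E+o(1),\qquad M_+\le CE^2M.$$
*Moreover, for every $R>0$ there is $\varepsilon>0$ such that, for large $k$, $E\le1+\varepsilon$ implies $M_+\le e^{-R-1}M$.*

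(b) *On transversal iterations with an update,*
$$\Psi_+\le\Psi-\log E+3\log\Big(1+\frac{\|c\|^2}\nu\Big)+C,\qquad M_+\le CE^3\|c\|^{1/3}M.$$

(c) *On iterations without an update, $\Psi_+=\Psi$ and $M_+\le C\|c\|^{1/3}M$.*

**Proof.** When there is an update, Lemma 4.5 gives

$$M_+\le4E\,g_+^\top Ng_++\|c_+\|\le8E\big(g^\top Ng+\|\gamma\|^2\big)+\|c_+\|. \tag{4.12}$$

(a) Lemma 4.3(b) gives $\gamma=\delta+o(\|\delta\|)$, and the bound on $\Psi_+$ follows from Lemma 4.5. By Lemma 4.3(c) with $j=0$, and by (4.10) and (4.11),

$$\|\delta\|^2\le C(q^2\|p\|^2+\|c\|)\le CEM.$$

With Lemma 4.3(a) and (4.12), this yields $M_+\le CE^2M$.

If $E$ is close to $1$, the iteration is ideal by Lemma 4.4. Then $g_+=g+p+o(\|p\|)$ and $\|c_+\|=o(M)$. The first inequality in (4.12), together with (4.11), gives

$$\frac{M_+}M\le4E\,\frac{1+q-4\pi}{q-\pi}+o(1).$$

The first term on the right tends to zero as $E\to1$.

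(b) By Lemma 4.4, $h^0=1$, and hence $\alpha\ge1$. If $\|\delta\|$ exceeds a sufficiently large multiple of $\|c\|$, Lemma 4.3(b) gives $\|\gamma\|^2+\|\delta\|^2\le C\gamma^\top\delta$. Otherwise $\|\gamma\|+\|\delta\|\le C\|c\|$, and we use (2.9). In both cases,

$$\frac{\|\gamma\|^2+\|\delta\|^2}{\gamma^\top\delta}\le C\Big(1+\frac{\|c\|^2}\nu\Big). \tag{4.13}$$

This gives the bound on $\Psi_+$.

By (4.8), $\|c^1\|\le C\|c\|^{5/3}$ and $|g^{1\top}p|/\|p\|\le C(1+q)\|c\|^{2/3}$. Lemma 4.3 with $j=1$ therefore yields

$$\|\delta\|+\|\gamma\|\le CE\|c\|^{2/3},\qquad \|c_+\|\le CE^2\|c\|^{4/3}.$$

Also $g^\top Ng\le q\|p\|^2\le CE\|c\|^{4/3}$. Now apply (4.12) and $\|c\|\le M$.

(c) Here $N_+=N$, $y_+=\hat y$, and $g^\top Ng\le\nu\le C\|c\|^{4/3}$. By (4.8), $M_+\le C\|c\|^{4/3}$. □

### 4.4 Proof of the result and two complements

**Proof of Theorem 4.2.** Let $R=2\log(1/\zeta)$, and take $\varepsilon$ and $C$ from Lemma 4.6(a). Choose $K\ge3$ such that $(K-2)\log(1+\varepsilon)\ge R+1+\log C$, and set

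$$V=\log M+K\Psi,\qquad \kappa=1+\frac1{36K}.$$

On a tangential iteration, $V_+\le V-R-1+o(1)$, whether $E\le1+\varepsilon$ or not. On a transversal iteration, Lemma 4.6(b), (c) and (4.1) give

$$V_+-V\le\Big(\tfrac13-6K(\kappa-1)\Big)\log\|c\|+O(1)=\tfrac16\log\|c\|+O(1).$$

Thus $V_{k+1}\le V_k-R$ for all large $k$. By (4.9), $\|g_k\|^2+\|c_k\|\le e^{V_k}$, and (4.3) proves the first claim.

If $\varphi(s)\ge s^{1+o(1)}$, the criterion enforces (4.1) for every $\kappa>1$. So $\zeta$ can be taken arbitrarily small. □

We next count the iterations that cost more than one linearization. Put $\Delta_k=\Theta(y_k)-\Theta(x_*)$.

**Proposition 4.7.** *Let $\varphi(s)=\mu s$ with $\mu>0$. Suppose that a run converges to a regular solution near which $f''$ and $c''$ are Lipschitz. Then, as $\varepsilon\to0$, only $O(\log\log(1/\varepsilon))$ iterations with $\Delta_k\ge\varepsilon$ are not ideal.*

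**Proof.** By Lemma 4.3(b) and (4.13), $\|\gamma\|^2/\gamma^\top\delta$ is bounded on $\mathcal K$. Hence $\|B_k\|\le Ck$, and $\|g_k\|\le Ck\|c_k\|^{2/3}$ on transversal iterations. On these, (4.3), (4.8), and Theorem 4.2 give

$$\Delta_{k+1}\le Ck^2\Delta_k^{4/3}\le\Delta_k^{5/4}$$

for large $k$. So there are $O(\log\log(1/\varepsilon))$ transversal iterations with $\Delta_k\ge\varepsilon$. Each increases $\Psi$ by at most a constant.

With Lipschitz second derivatives, the $o(1)$ in the bound on $\Psi_+$ in Lemma 4.6(a) is $O(\Delta_k^{1/3})$, which is summable. Since $\Psi\ge0$, the sum of $\log E_k$ over the tangential iterations with $\Delta_k\ge\varepsilon$ is $O(\log\log(1/\varepsilon))$. By Lemma 4.4 and (4.10), each late tangential iteration that is not ideal contributes at least a fixed positive amount to this sum. □

**Proposition 4.8.** *Let $n-m=1$ and $\varphi\equiv0$. Every run converging to a regular solution satisfies $\Delta_{k+2}=o(\Delta_k)$, and so converges r-superlinearly.*

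**Proof.** If iteration $k$ is transversal and $|g|\le\|c\|^{2/3}$, then (4.3) and (4.8) give $\Delta_{k+1}=o(\Delta_k)$.

On the other iterations there is an update, and $\gamma=\delta+o(|\delta|)$ by Lemma 4.3(b). In the transversal case, this uses $|\gamma|\ge(1-\omega_2)|g|$, which gives $\|c\|=o(|\gamma|)$. Hence $B_{k+1}=\gamma/\delta\to1$. Lemma 4.4 and (4.3) then yield $\Delta_{k+2}=o(\Delta_{k+1})$. □

## 5 Slow convergence

### 5.1 The results

**Theorem 5.1.** *Let $\varphi\equiv0$. Fix the constants of the algorithm, numbers $\sigma>0$ and $\tau_{\max}\ge1$, and a positive sequence $\varepsilon_k\to0$. There is a problem with $n=5$ and $m=3$, with $f$ quadratic and strongly convex and $c$ of class $C^\infty$, which satisfies Assumptions 2.1 and has a regular solution $x_*$ with the following property.*

*For some $y_1$, and for $B_1=B_*$, runs with $\tau_k^i\le\tau_{\max}$ exist. All of them converge to $x_*$ and satisfy*

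$$\|y_k-x_*\|\ge\varepsilon_k\quad\text{for all large }k.$$

*In each of them, the proportion of ideal iterations tends to one.*

The second result concerns one fixed problem. Unlike Theorem 5.1, it uses the freedom left in the choice of the step-sizes. For $y=(u,z)\in\mathbb R^2\times\mathbb R$, let

$$c(y)=z+\|u\|^2,\quad f(y)=\tfrac12\|u\|^2-u_1c(y),\quad Z^-=\begin{pmatrix}I\\-2u^\top\end{pmatrix},\quad A^-=\begin{pmatrix}0\\1\end{pmatrix}. \tag{5.1}$$

The origin is a regular solution, with $B_*=I$. Since $\lambda(y)=u_1$, Assumptions 2.1 hold for any $\sigma>0$ on the ball $\Omega$ of radius $\sigma/2$.

**Theorem 5.2.** *Consider problem (5.1), with $\beta\le\frac12$ and $\sigma<(1-2\omega_1)/4$. Let $\varphi(s)=o(s)$. There are runs with $B_1=B_*$ and bounded $\tau_k^i$, starting arbitrarily close to the solution and converging to it, such that:*

(i) *the sequences $\{B_k\}$ and $\{B_k^{-1}\}$ are unbounded, and $\{y_k\}$ does not converge q-superlinearly in any fixed number of steps;*

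(ii) *if $\varphi(s)=O(s^\kappa)$ for a given $\kappa>1$, then $\limsup\|y_k\|^{1/k}\ge e^{-C/(\kappa-1)}$, where $C$ depends only on $\omega_1$, $\omega_2$, and $\sigma$.*

Together with Theorem 4.2,, this locates the threshold.

**Corollary 5.3.** *Let $\varphi(s)=\mu s^\kappa$, with $\mu>0$ and $\kappa\ge2/3$. Every run converging to a regular solution converges r-superlinearly, for all problems and all admissible constants, if and only if $\kappa\le1$.*

Both theorems apply to $\varphi(s)=s/\log(1/s)$. So "r" cannot be replaced by "q" in Theorem 4.2.

The two constructions use the following formulas in the plane. Let $e_1,e_2$ be the canonical basis, $x^\perp=(-x_2,x_1)$, $H=B^{-1}$, and $D=\det H$. The inverse BFGS formula expresses $H_+$ as $\delta\delta^\top/\gamma^\top\delta$ plus a symmetric matrix that annihilates $\gamma$. With (2.10), this gives

$$H_+=\frac{\delta\delta^\top+D_+\gamma^\perp\gamma^{\perp\top}}{\gamma^\top\delta},\qquad D_+=aD,\qquad a=\frac{\alpha^2\nu}{\gamma^\top\delta}. \tag{5.2}$$

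Applying $H_+$ to $g_+=g+\gamma$, we find

$$p_+=(a-\alpha)p-D_+\frac{\gamma^{\perp\top}g}{\gamma^\top\delta}\,\gamma^\perp,\qquad \nu_+=\Big(1-\frac a\alpha\Big)^2\gamma^\top\delta+D_+\frac{(\gamma^{\perp\top}g)^2}{\gamma^\top\delta}. \tag{5.3}$$

### 5.2 A problem on which every search is slow

One polluted pair can make $H$ almost singular along the gradient. The method then takes as many useless unit steps as we wish.

**Lemma 5.4.** *Let $B_0$ be a $2\times2$ positive definite matrix and let $J\ge2$. Let $1=\xi_0>\dots>\xi_J>0$ satisfy $\sum\xi_{k+1}/\xi_k<\min(\omega_2,\frac14)$. There are $g_0,\dots,g_{J+1}\in\mathbb R^2$ such that the recursion (2.5), with $\delta_k=p_k=-H_kg_k$ and $\gamma_k=g_{k+1}-g_k$, has the following properties:*

(a) *for $k\le J$, we have $p_k\ne0$, $g_{k+1}^\top p_k\ge\omega_2g_k^\top p_k$, and $\|p_k\|+\|\gamma_k\|\le4\xi_k$;*

(b) *$\|g_0\|\le\xi_1$, $\|p_0\|\le\xi_1$, and $\|g_k-e_1\|\le\xi_1$ for $k\ge1$;*

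(c) *$g_{J+1}$ is an eigenvector of $H_{J+1}$, and its eigenvalue $\Lambda$ can be made as small as desired.*

**Proof.** Let $b=e_2^\top B_0e_2$ and $s=b(D_0/\xi_2)^{1/2}$. For $\epsilon>0$, take

$$p_0=(s\epsilon^3,\epsilon^2),\quad g_0=-B_0p_0,\quad g_1=e_1,\quad g_k=e_1+\xi_ke_2\ \ (2\le k\le J),$$

and $g_{J+1}=g_J+q_Jp_J$. We let $\epsilon\to0$.

First, $g_1^\top p_0>0$, and

$$\gamma_0^\top p_0\sim s\epsilon^3,\qquad a_0\sim b\epsilon/s,\qquad \gamma_0^{\perp\top}g_0\sim-b\epsilon^2.$$

By (5.2) and (5.3), $D_1\to0$ and $p_1\to\xi_2e_2$. Hence $\nu_1\to0$ and $g_2^\top p_1\to\xi_2^2>0$. It follows that $D_2\to0$ and $H_2\to e_2e_2^\top$.

By induction, for $2\le k\le J$, we have $D_k\to0$, $H_k\to\theta_ke_2e_2^\top$, and $p_k\to-\theta_k\xi_ke_2$. Here $\theta_2=1$ and $\theta_{k+1}=\theta_k/(1-\xi_{k+1}/\xi_k)\le2$. For $k<J$, the ratio $g_{k+1}^\top p_k/g_k^\top p_k$ tends to $\xi_{k+1}/\xi_k<\omega_2$.

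At the last step, $\gamma_J=q_Jp_J\to-\xi_Je_2$, and $g_{J+1}$ is orthogonal to $p_J$. By (5.2), $g_{J+1}$ is an eigenvector of $H_{J+1}$, with eigenvalue $q_JD_{J+1}\to0$. All the claims hold for small $\epsilon$. □

**Proof of Theorem 5.1.** Write $y=(u,z)$, with $u\in\mathbb R^2$ and $z=(z',z'')\in\mathbb R^2\times\mathbb R$. We take

$$f(y)=\tfrac12\|u-z'\|^2+\tfrac12\|z\|^2,\qquad c(y)=z-\phi(y),$$

where $\phi$ will be smooth, small in $C^1$, and flat at $0$. We define $Z^-$ and $A^-$ by eliminating $z$. Then $x_*=0$ is a regular solution, with $B_*=I$. Let $\Omega$ be a small ball on which $\|\lambda\|\le\sigma/2$.

Where $\phi$ is locally constant, we have $g=u-z'$, $t=(p,0)$, and $\hat y=(u+p,\phi(y+t))$.

*Step 1: a model cycle.* Given the data of Lemma 5.4, set $z_{J+1}=0$ and

$$z_k'=\sum_{i=k}^J(\gamma_i-p_i),\quad z_k''=\xi_k\quad(k\le J),\qquad u_k=g_k+z_k'.$$

Then $u_{k+1}=u_k+p_k$, $\|z_k\|\le9\xi_k$, and $u_k=e_1+O(\xi_1)$. Also $z_0'=e_1+O(\xi_1)$.

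Let $\psi$ be smooth, equal to $1$ near $1$, and supported in $(\frac12,2)$. Define

$$F(z'')=\sum_{k<J}\psi(z''/\xi_k)\,z_{k+1}.$$

Then $F=z_{k+1}$ near $\xi_k$ for $k\le J$, and $F=0$ near $0$. If the $\xi_k$ decrease fast enough, $F$ is as small as we wish in any given $C^l$ norm. With $\phi=F$, unit steps lead from $(u_0,z_0)$ through the points $(u_k,z_k)$ to the feasible point $(g_{J+1},0)$.

*Step 2: gluing the cycles.* Take $R_3$ small and $R_{l+1}=R_l^{\,l}$. For $j=1,2,\dots$, build a model cycle with length $J_j$, function $F_j$, and first point $(u_0^j,z_0^j)$. We require that:

- the function $R_{3j}F_j(\cdot/R_{3j})$ has $C^{3j}$ norm at most $R_{3j+1}$;
- the ratios $\xi_{k+1}/\xi_k$ are small, and $\Lambda\le\omega_2/(2\tau_{\max})$.

The initial matrix of the first cycle is $I$. That of cycle $j+1$ is the final matrix of cycle $j$, with its eigenvalue along $g_{J+1}$ replaced by $1$.

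Put

$$\bar u_j=\sum_{i>j}R_{3i}u_0^i,\qquad \bar z_j=(\bar u_j,R_{3j+1}),\qquad \bar y_j=(\bar u_j,\bar z_j).$$

We place cycle $j$ in $\Omega$ by the map $y\mapsto\bar y_j+R_{3j}y$. This multiplies gradients and steps by $R_{3j}$ and leaves the matrices unchanged.

Let $\psi_0$ be smooth, equal to $1$ on $[\omega_2/4,3]$, and supported in $[\omega_2/8,4]$. Define

$$\phi(y)=\sum_{l\ge3}\psi_0(\|y\|/R_l)\,\phi_l(z''),$$

where

$$\phi_{3j}(z'')=\bar z_j+R_{3j}F_j\Big(\frac{z''-R_{3j+1}}{R_{3j}}\Big),\qquad \phi_{3j+1}=(\bar u_j,R_{3j+2}),\qquad \phi_{3j+2}=\bar z_{j+1}+R_{3j+3}z_0^{j+1}.$$

The terms have disjoint supports. For $l\ge r$, the derivatives of order $r$ of the $l$th term are $O(R_l^{\,l-r})$. So $\phi$ is $C^\infty$, flat at $0$, and small in $C^1$. We call *shell $l$* the set $\omega_2/4<\|y\|/R_l<3$, on which $\phi=\phi_l$.

*Step 3: the run.* Start at the first point of cycle $1$. The points of cycle $j$ lie in shell $3j$.

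At the infeasible points of the cycle, $\hat y=y+d^0$ and $\|p\|\le C\|c\|$, and the ratio $\|c(\hat y)\|/\|c\|$ is as small as we wish. Since $f$ is quadratic,

$$\Theta(\hat y)-\Theta(y)=\Theta'(y;d^0)+O(\|c\|^2)+\sigma\|c(\hat y)\|.$$

As $\Theta'(y;d^0)\le-\sigma\|c\|/2$, the unit step satisfies (2.1). It satisfies (2.4) by Lemma 5.4. So these $J_j+1$ iterations are ideal. Three more iterations lead to the next cycle.

*First iteration.* The current point is feasible, and $p=-\Lambda g$. The search moves along the feasible segment directed toward $\bar y_j$, on which $\Theta=\frac12\|g\|^2+\text{const}$. A total step-size $\alpha$ multiplies $g$ by $1-\Lambda\alpha$. Every piece satisfies (2.1) and increases $\alpha$ by at most $\tau_{\max}$. So any search stops with $1-\Lambda\alpha\in[\omega_2/2,\omega_2]$, inside shell $3j$. Here $\gamma=\delta$ is an eigenvector of the matrix. The update replaces its eigenvalue by $1$, whatever the value of $\alpha$.

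*Second iteration.* Now $p=-g$, so $y+t=\bar y_j$, which lies in shell $3j+1$. Hence $\hat y=(\bar u_j,\bar u_j,R_{3j+2})$. This point lies in shell $3j+2$, and $g(\hat y)=0$. The merit function decreases by $\frac12\|g\|^2+O(R_{3j}^3)$, while $\|g\|\ge\omega_2R_{3j}/3$. So the iteration is ideal, and it leaves the matrix unchanged.

*Third iteration.* Here $p=0$. The unit restoration step is accepted, by the same estimate as inside the cycle. It leads to $(\bar u_j,\phi_{3j+2})$, which is the first point of cycle $j+1$.

Every run therefore passes through all the cycles and converges to $0$. The iterates from the start of cycle $j+1$ up to the start of the next one have index larger than $J_j$ and norm at least $R_{3j+5}$. The radii do not depend on the $J_j$. It suffices to choose $J_j\to\infty$ so that $\varepsilon_k\le R_{3j+5}$ for $k\ge J_j$. □

### 5.3 The exponent cannot exceed one

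For problem (5.1), direct computation gives $g=u-ce_1$. When $c\ge0$, we also have $\Theta=\frac12\|u\|^2+(\sigma-u_1)c$. The first piece maps $(u,c)$ to $(u+h^0p,(1-h^0)c)$. A later piece with $h^i=1$ maps $(u,c)$ to $(u+\tau^ip,(\tau^i)^2\|p\|^2)$. In all cases,

$$\gamma=\delta+(c-c_+)e_1. \tag{5.4}$$

Fix $\eta\in(0,\frac1{10}]$ such that $\eta<\omega_2$ and $1+\eta<2(1-\omega_1)$. We also require that, for all $q\ge1/(3\eta^2)$,

$$(1-\omega_2)q>2,\qquad (\tfrac12+2\sigma)(1+\eta)q\le(1-\omega_1)(q-2). \tag{5.5}$$

This is possible by the assumption on $\sigma$.

**Lemma 5.5.** *Let $C_1>0$, and let $y$ be close enough to $0$. Suppose that*

$$p\ne0,\qquad \frac1{3\eta^2}\le q\le C_1,\qquad 0\le c\le C_1\|p\|^2,\qquad \Big|\frac\alpha q-1\Big|\le\eta.$$

*Then the two-piece search with $h^0=h^1=1$ and $\tau^1=\alpha-1$ is admissible. It is followed by an update, and $c_+=(\alpha-1)^2\|p\|^2$.*

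**Proof.** The vector $p$ is small, so the iteration is tangential. The unit step satisfies (2.1), because

$$\Theta(\hat y)-\Theta(y)=\Theta'(y;d^0)+cp^\top e_1+\tfrac12\|p\|^2.$$

At $y^1$ we have $c^1=0$ and $-g^{1\top}p\ge(q-2)\|p\|^2$. So (2.4) fails, by (5.5). The second piece changes $\Theta$ by at most

$$\tau^1g^{1\top}p+(\tfrac12+2\sigma)(\tau^1)^2\|p\|^2,$$

so it satisfies (2.1), again by (5.5). Finally, $g_+^\top p=(\alpha-q+O(\|p\|))\|p\|^2$, and (2.4) holds because $\eta<\omega_2$. □

We say that an iterate is *of type $(s,\epsilon)$* if $c=s$, $p=\epsilon se_2$, and $\|B-I\|\le\epsilon_0$. The constant $\epsilon_0$ is given by the next lemma.

**Lemma 5.6.** *There are positive constants $\epsilon_0$, $s_0$, and $C_2$ with the following property. Consider an iterate of type $(s,\epsilon)$, with $0<s\le s_0$ and $2\varphi(s)/s<\epsilon\le\epsilon_0$. Let $\epsilon'\in(0,\epsilon_0]$.*

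*Then some admissible iterations, at least $C_2^{-1}\log(1/\epsilon)$ in number, lead to an iterate of type $(s',\epsilon')$ with $s^2/8\le s'\le5s^2$. All the iterates before this one have norm in $[s/3,3s]$, and the intermediate points have norm $O(s)$. The $\tau^i$ are bounded independently of $s,\epsilon,\epsilon'$. Both $\|B\|$ and $\|H\|$ exceed $1/(C\epsilon)$ at some iteration.*

**Proof.** We choose a small constant $\vartheta_*$, then $\epsilon_0\le\vartheta_*^2/4$, and then $s_0$, each small enough in terms of the preceding ones. We number the iterations from $0$.

*The polluted update.* The unit step decreases $\Theta$ by $\sigma s+O(s^2)$, so it satisfies (2.1). It gives $c_1=0$ and $\gamma=s(1,\epsilon)$. Thus $\gamma^\top\delta=\|p\|^2$, which implies (2.4) because $B$ is close to $I$. The update is not skipped, since $\nu^{1/2}\ge\epsilon s/2>\varphi(s)$.

Introduce the quantities

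$$\vartheta=\frac\nu{\|g\|\,\|p\|},\qquad r=\frac{D\|g\|^2}\nu,\qquad\text{which satisfy } qD=r\vartheta^2.$$

By (5.2) and (5.3), up to factors that tend to $1$ as $\epsilon_0\to0$,

$$\|g_1\|\simeq s,\quad \|p_1\|\simeq s/\epsilon,\quad \nu_1\simeq s^2,\quad q_1\simeq\epsilon^2,\quad \vartheta_1\simeq\epsilon,\quad r_1\simeq1.$$

*The slow phase.* As long as $\vartheta<\vartheta_*$, we take $\alpha=(1+\eta)q$. At iteration $1$, this is realized by the trial values $1,\dots,4\alpha,2\alpha,\alpha$ for $h^0$. Indeed $c_1=0$, so (2.1) at a point of $\Omega$ means $h^0\le2(1-\omega_1)q$. Condition (2.4) holds because $\alpha>q$. At later iterations, we use Lemma 5.5.

Assume inductively that $r\in[\frac12,2]$, that $\|g\|\in[s/2,2s]$, and that $0\le c\le C\|p\|^2$. We have $\|\delta\|=(1+\eta)\vartheta\|g\|$, and (5.4) gives $\gamma=\delta+O(\vartheta\|\delta\|)$. Up to factors $1+O(\vartheta)$, we then have

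$$a\simeq q,\quad D_+\simeq r\vartheta^2,\quad \gamma^\top\delta\simeq\|\delta\|^2,\quad |\gamma^{\perp\top}g|\simeq\|\delta\|\,\|g\|,\quad \|g_+\|\simeq\|g\|.$$

Formulas (5.3) give $\|p_+\|\simeq\eta\vartheta\|g\|$ and $\nu_+\simeq(r+\eta^2)\vartheta^2\|g\|^2$. Hence

$$r_+\simeq\frac r{r+\eta^2},\qquad q_+\simeq\frac{r+\eta^2}{\eta^2},\qquad \vartheta_+\simeq\frac{r+\eta^2}\eta\,\vartheta.$$

For $\vartheta_*$ small, it follows that

$$r_+\in[\tfrac12,2],\qquad \frac1{3\eta^2}\le q_+\le\frac3{\eta^2},\qquad 2\le\frac{\vartheta_+}\vartheta\le\frac3\eta.$$

Also $c_+\le\|\delta\|^2\le2\eta^{-2}\|p_+\|^2$. The sum of the $\vartheta$ over this phase is at most $2\vartheta_*$, so $\|g\|$ stays in $[s/2,2s]$. This closes the induction.

Let $J$ be the first index with $\vartheta_J\ge\vartheta_*$. Then $J\ge C_2^{-1}\log(1/\epsilon)$, with $C_2=2\log(3/\eta)$. Moreover $\|H_1\|\ge1/q_1$ and $\|B_2\|\ge q_2/\vartheta_2$, which gives the claim on the matrices.

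*The last two iterations.* At iteration $J$, the quantities $\|g\|/s$, $q$, $r$, and $\vartheta$ lie in fixed compact intervals of positive numbers, with $\vartheta\le3\vartheta_*/\eta$. Since $H$ is determined by $g$, $p$, and $D$, the pair $(g/s,H)$ lies in a fixed compact set of nonzero vectors and positive definite matrices.

Take two further iterations as in Lemma 5.5, with step-sizes $\alpha$ and $\alpha'$ to be found. We want

$$\big(p_{J+2}-\epsilon'c_{J+2}\,e_2\big)/s=0. \tag{5.6}$$

The left side is a smooth function of $(\alpha,\alpha')$, of $(g/s,H,\epsilon')$, and of the two small parameters $s$ and $c_J/s=O(s)$.

When these two parameters vanish, both pairs satisfy $\gamma=\delta$. With $g^\circ=g+qp$, which is nonzero and orthogonal to $p$, formulas (5.3) give

$$g_{J+2}=(1-\alpha')(\alpha-q)\,p+(1-\alpha'qD)\,g^\circ .$$

This vanishes at $\alpha=q$ and $\alpha'=1/(qD)=1/(r\vartheta^2)$. At these values $\alpha'=q_{J+1}$, and (5.2) gives $H_{J+2}=I$. For small $\vartheta_*$ we have $\alpha'\ge1/\eta^2$, so the Jacobian with respect to $(\alpha,\alpha')$ is nonsingular.

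The implicit function theorem applies uniformly on the compact set. For $s\le s_0$, it gives a solution of (5.6) with

$$\alpha=q_J(1+O(s)),\qquad \alpha'=q_{J+1}(1+O(s)),\qquad B_{J+2}=I+O(s).$$

Both iterations are admissible by Lemma 5.5. Finally,

$$s'=c_{J+2}=(1-1/\alpha')^2\|g^\circ\|^2(1+O(s))\in[s^2/8,5s^2].$$

The bounds on the points follow from $u=g+ce_1$ and $z=c-\|u\|^2$. □

**Proof of Theorem 5.2.** There is an iterate of type $(s_1,\epsilon_1)$ with $B=I$ and with $s_1$ as small as we wish. Apply Lemma 5.6 repeatedly. Since $\varphi(s)=o(s)$ and $s_{j+1}\le5s_j^2$, we can choose $\epsilon_{j+1}\to0$ with

$$\epsilon_{j+1}>\sup_{0<s\le5s_j^2}\frac{2\varphi(s)}s .$$

The run converges to $0$, and its matrices and their inverses are unbounded. It contains arbitrarily long stretches on which the error varies by a factor of at most $9$. This proves (i).

If $\varphi(s)=O(s^\kappa)$, we may take $\epsilon_{j+1}=s_j^{\kappa-1}$. Cycle $j+1$ then contains an iterate with

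$$k\ge C_2^{-1}(\kappa-1)\log(1/s_j)\qquad\text{and}\qquad \|y_k\|\ge s_j^2/24\ge s_j^3 .$$

For this iterate, $\|y_k\|^{1/k}\ge e^{-3C_2/(\kappa-1)}$. This proves (ii). □

The initial data in both examples are finely tuned. They determine what can be guaranteed, and we make no claim about the typical behavior of the method without criterion. We also leave open whether the criterion $\varphi(s)=s^\kappa$ guarantees r-linear convergence for every finite $\kappa$. Theorem 4.2 shows this only for $\kappa$ close enough to one, depending on the problem.
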